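# How many forward–backward steps can share one correction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suantai, Noor, Kankam and Cholamjiak proposed taking two forward–backward steps and then moving in a direction computed from the two endpoints alone. We ask how far this idea extends. Suppose that $m$ steps are taken, each passing the usual linesearch test with tolerance $\delta$. We determine, asymptotically in $m$, the largest tolerance for which the endpoint direction always separates the current point from the solution set. It is $\pi/m$ for monotone inclusions, $2\pi/m$ for mixed variational inequalities, $\sqrt{2/m}$ when the forward operator is a gradient, and $\sqrt{8/\ln m}$ for convex minimization. All four constants are sharp. Below the threshold, every infinite sequence generated by the algorithm converges weakly to a solution, provided that one exists and the forward operator is uniformly continuous on bounded sets. No lower bound on the stepsizes is needed. If the threshold is exceeded by a fixed factor and $m$ is large, Fejér monotonicity can fail in all four classes, and convergence can fail in the first two.

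**MSC:** 47H05; 65K15; 90C25

**Keywords:** Forward–backward algorithm; Projection and contraction; Linesearch; Fejér monotonicity; Wirtinger inequality

## 1 Introduction

Let $H$ be a real Hilbert space. Consider the problem

$$\min_{x\in H}\bigl(f(x)+g(x)\bigr),\tag{1.1}$$

where $f$ is convex and differentiable and $g$ is proper, lower semicontinuous and convex. It is the case $A=\nabla f$, $B=\partial g$ of the inclusion

$$0\in Ax+Bx,\tag{1.2}$$

where $A:H\to H$ is monotone and $B$ is maximal monotone. For every $\alpha>0$, the solutions of (1.2) are the fixed points of the forward–backward map

$$T_\alpha=(\mathrm{Id}+\alpha B)^{-1}(\mathrm{Id}-\alpha A).$$

Iterating $T_\alpha$ can diverge if $A$ is not a gradient. The projection and contraction method of He [12] and of Solodov and Tseng [17] therefore corrects every step.

**Algorithm 1.1** ([12, 17]; see also [4, 9]) Fix $\delta\in(0,1)$ and $\gamma\in(0,2)$. Backtrack on $\alpha_k$ until $y^k=T_{\alpha_k}x^k$ satisfies

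$$\alpha_k\|Ax^k-Ay^k\|\le\delta\|x^k-y^k\|.\tag{1.3}$$

Put $d_k=x^k-y^k-\alpha_k(Ax^k-Ay^k)$ and $x^{k+1}=x^k-\gamma\langle d_k,x^k-y^k\rangle\|d_k\|^{-2}d_k$.

Tseng's splitting method [20] uses the same test and the same direction. Bello Cruz and Nghia [2] used (1.3) for problem (1.1). In 2021, Suantai et al. [18] combined the correction with a two-step linesearch from [13].

**Algorithm 1.2** ([18]) Fix $\delta\in(0,\frac16)$ and $\gamma\in(0,2)$. Backtrack on $\alpha_k$ until $y^k=T_{\alpha_k}x^k$ and $z^k=T_{\alpha_k}y^k$ satisfy

$$\alpha_k\max\{\|Ax^k-Ay^k\|,\|Ay^k-Az^k\|\}\le\delta\bigl(\|x^k-y^k\|+\|y^k-z^k\|\bigr).\tag{1.4}$$

Put $d_k=x^k-z^k-\alpha_k(Ax^k-Az^k)$ and

$$x^{k+1}=x^k-\gamma\,\frac{(\frac12-3\delta)(\|x^k-y^k\|^2+\|y^k-z^k\|^2)}{\|d_k\|^2}\,d_k .$$

They obtained weak convergence for (1.1), assuming that $\nabla f$ is uniformly continuous on bounded sets and that $\inf_k\alpha_k>0$.

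In Algorithm 1.2 the linesearch compares only neighbouring points, whereas the direction uses only the endpoints. This raises a question: *how many steps can lie between the endpoints before the direction stops pointing towards the solutions?*

We take $m$ steps $x_i=T_\alpha x_{i-1}$ and impose the classical test (1.3) on each. We put $d=x_0-x_m-\alpha(Ax_0-Ax_m)$. Let $\delta_m$ be the supremum of the tolerances that guarantee

$$\langle d,x_0-x_*\rangle\ge\kappa\sum_{i=1}^m\|x_{i-1}-x_i\|^2$$

for all solutions $x_*$, with some $\kappa>0$ independent of the problem. An inequality of this form drives the proof in [18]. Our main result is that $\delta_m/\Delta_m\to1$, with $\Delta_m$ as in Table 1.

**Table 1** The asymptotic threshold $\Delta_m$

| | $B$ maximal monotone | $B=\partial g$ |
|---|---|---|
| $A$ monotone | class $\mathcal M$: $\ \pi/m$ | class $\mathcal V$: $\ 2\pi/m$ |
| $A=\nabla f$ | class $\mathcal G$: $\ \sqrt{2/m}$ | class $\mathcal O$: $\ \sqrt{8/\ln m}$ |

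Equivalently, as $\delta\to0$, the largest numbers of steps that can share a correction are

$$\frac{\pi+o(1)}{\delta},\qquad \frac{2\pi+o(1)}{\delta},\qquad \frac{2+o(1)}{\delta^2},\qquad \exp\frac{8+o(1)}{\delta^2}.$$

To our knowledge, this direction has been studied only for $m\le2$. The frameworks of Giselsson [9] and of Bùi and Combettes [4] project after every resolvent step. The closest multistep method is Lookahead [7], which uses the direction $x_0-x_m$. For $B=0$, Pethick et al. [15] proved its convergence with two inner gradient steps, and Sanyal et al. [16] gave a sufficient stepsize condition depending on $m$ for smooth monotone Lipschitz operators.

The constant $2\pi$ is that of Yorke's lower bound for periods of Lipschitz flows [21]. Our use of Wirtinger's inequality follows the approach to that bound in [6]. Here we must also handle an arbitrary backward operator and paths that do not close. The logarithm in Table 1 comes from the length of the path, and a related effect was found for quadratic functions by Gupta et al. [11].

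Section 2 collects the tools. Section 3 contains the algorithm, its convergence, and the lower bounds for $\delta_m$. Section 4 gives the matching examples, and Sect. 5 concludes.

## 2 Preliminaries

We use the following notation.

- $J_B=(\mathrm{Id}+B)^{-1}$ is the resolvent of $B$.
- $\rightharpoonup$ stands for weak convergence.
- $u_m\sim v_m$ means that $u_m/v_m\to1$.

**Lemma 2.1** ([1, 3]) *Let $A:H\to H$ be monotone and continuous, and let $B$ be maximal monotone.*

(i) *$J_{\alpha B}$ is nonexpansive. As $\alpha\downarrow0$, $J_{\alpha B}x$ converges strongly to the projection of $x$ onto $\overline{\operatorname{dom}}\,B$.*

(ii) *$A+B$ is maximal monotone. In particular, if $v^k\in(A+B)z^k$, $z^k\rightharpoonup z$ and $v^k\to0$, then $0\in(A+B)z$.*

(iii) *The function $\alpha\mapsto\|x-T_\alpha x\|/\alpha$ is nonincreasing.*

Part (iii) is the monotonicity of the norm of the Yosida approximation, applied to the operator $B(\cdot)+Ax$.

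**Lemma 2.2** ([1]) *Let $S\subset H$ be nonempty. If $\|x^k-x\|$ converges for every $x\in S$ and all weak cluster points of $(x^k)$ lie in $S$, then $(x^k)$ converges weakly to a point of $S$.*

The next lemma is the discrete Wirtinger inequality, applied coordinatewise.

**Lemma 2.3** ([8]) *Let $m\ge2$, let $z_0,\dots,z_m\in H$ with $z_m=z_0$, and let $\bar z=\frac1m\sum_{i=1}^mz_i$. Then*

$$4\sin^2(\pi/m)\sum_{i=1}^m\|z_i-\bar z\|^2\le\sum_{i=1}^m\|z_{i-1}-z_i\|^2 .$$

We also need a simple case of smooth convex interpolation; compare [19].

**Lemma 2.4** *Suppose that finitely many triples $(x_i,a_i,f_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy $f_j>f_i+\langle a_i,x_j-x_i\rangle$ for all $i\ne j$. Then there is a strongly convex function $f$ with Lipschitz gradient such that $\nabla f(x_i)=a_i$ for all $i$.*

*Proof* Put $h(x)=\max_i\{f_i+\langle a_i,x-x_i\rangle+\frac\nu2\|x-x_i\|^2\}$. For small $\nu>0$, only the $i$th term is active near $x_i$. Moreover, $h-\frac\nu2\|\cdot\|^2$ is convex and Lipschitz. Convolve $h$ with a smooth even probability density of small support. The result is strongly convex, has a bounded Hessian, and differs from $h$ by a constant near each $x_i$. □

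## 3 Main results

Throughout, we assume that

(1) $A:H\to H$ is monotone and uniformly continuous on bounded sets, and $B$ is maximal monotone;

(2) the solution set $S_*$ of (1.2) is nonempty.

Let $\mathcal M$ be the class of all such problems, in all real Hilbert spaces. Let $\mathcal V$ be the subclass with $B=\partial g$, let $\mathcal G$ be the subclass with $A=\nabla f$, and let $\mathcal O=\mathcal V\cap\mathcal G$.

**Definition 3.1** Points $x_0,\dots,x_m$ form an *$(m,\delta)$-chain* with stepsize $\alpha>0$ if $x_i=T_\alpha x_{i-1}$ and

$$\alpha\|Ax_{i-1}-Ax_i\|\le\delta\|x_{i-1}-x_i\|\qquad(1\le i\le m).\tag{3.1}$$

For a chain we write

$$a_i=\alpha Ax_i,\qquad e_i=x_{i-1}-x_i,\qquad p_i=a_{i-1}-a_i,$$

so that $\|p_i\|\le\delta\|e_i\|$. The definition of $T_\alpha$ gives

$$b_i:=e_i-a_{i-1}\in\alpha Bx_i,\qquad s_i:=e_i-p_i=a_i+b_i\in\alpha(A+B)x_i.$$

We also put

$$w=x_0-x_m,\qquad q=a_0-a_m,\qquad d=w-q=\sum_{i=1}^ms_i,\qquad Q=\sum_{i=1}^m\|e_i\|^2,$$

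and

$$\Pi=\sum_{i=1}^m\langle p_i,x_0-x_i\rangle=\sum_{j=1}^m\langle a_{j-1}-a_m,e_j\rangle,\qquad \rho=\tfrac12Q+\tfrac12\|w\|^2-\Pi.\tag{3.2}$$

Both expressions for $\Pi$ equal $\sum_{j\le i}\langle p_i,e_j\rangle$. Since

$$2\langle e_i,x_0-x_i\rangle=\|x_0-x_i\|^2-\|x_0-x_{i-1}\|^2+\|e_i\|^2,$$

we have $\rho=\sum_i\langle s_i,x_0-x_i\rangle$. Hence, for $x_*\in S_*$, the monotonicity of $A+B$ yields

$$\langle d,x_0-x_*\rangle=\rho+\sum_{i=1}^m\langle s_i,x_i-x_*\rangle\ge\rho.\tag{3.3}$$

This aggregation of monotonicity inequalities is used for $m=2$ in [18]. It also underlies the transportation formula of [5].

**Definition 3.2** A triple $(m,\delta,\kappa)$ with $\delta,\kappa>0$ is *admissible* for a class $\mathcal C$ if

$$\langle d,x_0-x_*\rangle\ge\kappa Q$$

for every problem in $\mathcal C$, every $(m,\delta)$-chain and every $x_*\in S_*$. The *threshold* $\delta_m(\mathcal C)$ is the supremum of the $\delta$ for which some $(m,\delta,\kappa)$ is admissible.

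**Algorithm 3.3** Fix $(m,\delta,\kappa)$, $\sigma>0$, $\theta\in(0,1)$, $\gamma\in(0,2)$ and $x^0\in H$.

*Step 1.* Let $\alpha_k$ be the largest number in $\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which the points $x_i=T_{\alpha_k}^ix^k$, $0\le i\le m$, satisfy (3.1). Let $d_k,Q_k,\rho_k$ be the quantities $d,Q,\rho$ of this chain. If $Q_k=0$, stop.

*Step 2.* Choose $\tau_k\in[\kappa Q_k,\max\{\kappa Q_k,\rho_k\}]$ and put

$$x^{k+1}=x^k-\gamma\frac{\tau_k}{\|d_k\|^2}\,d_k.$$

Return to Step 1 with $k+1$ in place of $k$.

**Theorem 3.4** *Let the problem belong to a class for which $(m,\delta,\kappa)$ is admissible. Then one of the following holds.*

(a) *Algorithm 3.3 stops at a solution.*

(b) *Some linesearch rejects all its trials, and its trial points $T_{\sigma\theta^n}x^k$ converge strongly to a solution as $n\to\infty$.*

(c) *The sequence $(x^k)$ is infinite and converges weakly to a solution.*

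*Case* (b) *does not occur if $A$ is Lipschitz on bounded sets or if $\operatorname{dom}B$ is dense.*

*Proof* If $Q_k=0$, then $x^k=T_{\alpha_k}x^k$, so $x^k\in S_*$.

For the other cases we use rejected trials, as in [2, 20]. Suppose that the stepsize $\beta$ is rejected at a point $x$. Put $y_i=T_\beta^ix$, and let $j$ be the first index at which (3.1) fails. Then $v=(y_{j-1}-y_j)/\beta-(Ay_{j-1}-Ay_j)$ satisfies

$$v\in(A+B)y_j,\qquad \|v\|\le(1+1/\delta)\|Ay_{j-1}-Ay_j\|.\tag{3.4}$$

Suppose that all trials at $x$ are rejected, and let $\bar x$ be the projection of $x$ onto $\overline{\operatorname{dom}}\,B$. By Lemma 2.1(i) and induction, $y_i\to\bar x$ as $\beta\to0$ for $1\le i\le m$. Pass to a subsequence of trials on which $j$ is constant. If $j=1$, then $\delta\|x-y_1\|<\beta\|Ax-Ay_1\|\to0$, so $x=\bar x$. Thus $y_{j-1}\to\bar x$ and $y_j\to\bar x$ for every value of $j$. By (3.4) and Lemma 2.1(ii), $\bar x\in S_*$, which is (b).

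The trial points are bounded, so small trials are accepted if $A$ is Lipschitz on bounded sets. If $\operatorname{dom}B$ is dense, then $x=\bar x\in S_*$, and the first trial would have been accepted. This proves the last assertion.

Suppose finally that neither (a) nor (b) occurs. By admissibility and (3.3),

$$0<\tau_k\le\langle d_k,x^k-x_*\rangle\qquad(x_*\in S_*),$$

so $d_k\neq0$. Since $\|d_k\|^2\le m(1+\delta)^2Q_k$, we obtain

$$\begin{aligned}\|x^{k+1}-x_*\|^2&\le\|x^k-x_*\|^2-\gamma(2-\gamma)\frac{\tau_k^2}{\|d_k\|^2}\\&\le\|x^k-x_*\|^2-\frac{\gamma(2-\gamma)\kappa^2}{m(1+\delta)^2}\,Q_k.\end{aligned}$$

Hence $\|x^k-x_*\|$ converges and $Q_k\to0$.

We now find $v^k\in(A+B)z^k$ with $z^k-x^k\to0$ and $v^k\to0$. If $\alpha_k=\sigma$, take $z^k=x_1$ and $v^k=s_1/\sigma$. Both $\|z^k-x^k\|$ and $\|v^k\|$ are then $O(\sqrt{Q_k})$.

If $\alpha_k<\sigma$, then $\beta=\alpha_k/\theta$ was rejected, and we take $z^k=y_j$ and $v^k=v$ from (3.4). Lemma 2.1(iii) gives $\|y_0-y_1\|\le\sqrt{Q_k}/\theta$. The tests before $j$ hold and $J_{\beta B}$ is nonexpansive, so

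$$\|y_i-y_{i+1}\|\le(1+\delta)\|y_{i-1}-y_i\|\qquad(1\le i<j).$$

Thus $y_0,\dots,y_j$ lie within $O(\sqrt{Q_k})$ of $x^k$. As $(x^k)$ is bounded, uniform continuity and (3.4) give $v^k\to0$. Lemmas 2.1(ii) and 2.2 now yield (c). □

We first give an explicit admissible range for every $m$. The argument is the usual one for discrete Opial inequalities; compare [14].

**Proposition 3.5** *Let $n=\lfloor m/2\rfloor$ and $0<\delta<1/(n+1)$. Then $(m,\delta,\frac12(1-(n+1)\delta))$ is admissible for $\mathcal M$.*

*Proof* Put $t_i=\|e_i\|$ and $t_{m+1}=\|w\|$. Bound $\|x_0-x_i\|$ by $t_1+\dots+t_i$ if $i\le n$, and by $t_{i+1}+\dots+t_{m+1}$ if $i>n$. Using $2t_it_j\le t_i^2+t_j^2$, we get

$$\begin{aligned}\Pi&\le\delta\sum_{1\le j\le i\le n}t_it_j+\delta\sum_{n<i<j\le m+1}t_it_j\\&\le\frac{(n+1)\delta}2\sum_{i=1}^nt_i^2+\frac{(m-n)\delta}2\sum_{i=n+1}^{m+1}t_i^2\le\frac{(n+1)\delta}2\bigl(Q+\|w\|^2\bigr).\end{aligned}$$

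Now apply (3.2) and (3.3). □

*Remark 3.6* Algorithm 1.2 itself needs neither the gradient structure nor the assumption $\inf_k\alpha_k>0$. Under (1.4) we have $\|p_i\|\le\delta\sqrt{2Q}$, so

$$\Pi\le\delta\sqrt{2Q}\bigl(\sqrt Q+\|w\|\bigr)\le(\sqrt2\,\delta+\delta^2)Q+\tfrac12\|w\|^2.$$

Hence $\rho\ge(\frac12-3\delta)Q$. Also $\|d\|^2\le2(1+2\delta)^2Q$, and a trial that violates (1.4) violates (3.1). The proof of Theorem 3.4(c) therefore applies to every infinite sequence generated by Algorithm 1.2, for any problem in $\mathcal M$.

We now state the main theorem.

**Theorem 3.7** *Let $\mathcal C$ be one of $\mathcal M,\mathcal V,\mathcal G,\mathcal O$, let $\Delta_m$ be its entry in Table 1, and let $\lambda\in(0,1)$. The following statements hold for all $m\ge m_0(\lambda)$.*

(i) *If $0<\delta\le\lambda\Delta_m$, then $(m,\delta,\frac{1-\lambda}4)$ is admissible for $\mathcal C$.*

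(ii) *If $\delta\ge\Delta_m/\lambda$, then some finite-dimensional problem in $\mathcal C$, with Lipschitz $A$ and a unique solution $x_*$, has an $(m,\delta)$-chain with $\langle d,x_0-x_*\rangle<0$. Thus $\|x_0-td-x_*\|>\|x_0-x_*\|$ for all $t>0$.*

(iii) *If $\delta\ge\Delta_m/\lambda$, $\sigma>0$, and $\mathcal C$ is $\mathcal M$ or $\mathcal V$, then $\mathcal C$ contains a linear problem in $\mathbb R^2$ with $S_*=\{0\}$ on which $\|x^k\|$ is nondecreasing along every iteration $x^{k+1}=x^k-t_kd_k$, where $t_k\ge0$ and $d_k$ comes from Step 1.*

*In particular, $\delta_m(\mathcal C)\sim\Delta_m$.*

Parts (ii) and (iii) are proved in Sect. 4. For part (i) in the classes $\mathcal M$ and $\mathcal V$, the critical chains are those that nearly close. The next lemma treats them. Note that (3.1) does not force $q$ to be small when $w$ is small, so the monotonicity of both operators is needed.

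**Lemma 3.8** *Fix $c>0$. Consider a sequence of $(m,\delta)$-chains, each for its own problem in $\mathcal M$, along which $m\to\infty$, $m\delta\le c$, $Q\le1$ and $\|w\|=o(\sqrt m)$. Then*

$$\Pi\le\frac c{2\pi}\,Q+o(1).$$

*Proof* By the Cauchy–Schwarz inequality,

$$\|x_i-x_j\|\le\sqrt{|i-j|},\qquad\|a_i-a_j\|\le\frac cm\sqrt{|i-j|}.\tag{3.5}$$

Put $\bar x=\frac1m\sum_{j=0}^{m-1}x_j$. By (3.2),

$$\Pi=\sum_{i=1}^m\langle p_i,\bar x-x_i\rangle+\langle q,x_0-\bar x\rangle.\tag{3.6}$$

We begin with the sum. The points $z_i=x_i+\frac imw$ satisfy $z_m=z_0$ and $\sum_i\|z_{i-1}-z_i\|^2=Q-\|w\|^2/m\le Q$. Moreover,

$$(z_i-\bar z)-(x_i-\bar x)=\Bigl(\frac im-\frac{m-1}{2m}\Bigr)w$$

has norm at most $\|w\|$. Since $\sum_i\|p_i\|^2\le\delta^2Q$, Lemma 2.3 gives

$$\sum_{i=1}^m\langle p_i,\bar x-x_i\rangle\le\delta\sqrt Q\left(\frac{\sqrt Q}{2\sin(\pi/m)}+\sqrt m\,\|w\|\right)\le\frac c{2\pi}Q+o(1).\tag{3.7}$$

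For the last term of (3.6), put $\phi_{ij}=\langle a_i-a_j,x_i-x_j\rangle\ge0$. Since $J_{\alpha B}$ is nonexpansive, (3.5) gives

$$\|x_{i+1}-x_{j+1}\|^2\le\|x_i-x_j\|^2-2\phi_{ij}+c^2/m\qquad(0\le i,j<m).$$

Sum over all these pairs. The distances among $x_1,\dots,x_{m-1}$ cancel, and we obtain

$$\begin{aligned}\sum_{i,j=0}^{m-1}\phi_{ij}&\le\sum_{j=1}^{m-1}\bigl(\|x_0-x_j\|^2-\|x_m-x_j\|^2\bigr)+\frac{c^2m}2\\&\le2m^{3/2}\|w\|+\frac{c^2m}2=o(m^2).\end{aligned}$$

Again by (3.5),

$$\phi_{0j}-\phi_{ij}=\langle a_0-a_i,x_0-x_j\rangle+\langle a_i-a_j,x_0-x_i\rangle\le2c\sqrt{i/m}.$$

Fix $\varepsilon\in(0,1)$, and average over $0\le i\le\varepsilon m$ and $0\le j<m$. This gives

$$\frac1m\sum_{j=0}^{m-1}\phi_{0j}\le\frac{o(m^2)}{\varepsilon m^2}+2c\sqrt\varepsilon .$$

As $\varepsilon$ is arbitrary, the left side tends to zero. Finally,

$$\langle q,x_0-x_j\rangle=\phi_{0j}-\phi_{jm}+\langle a_j-a_m,w\rangle\le\phi_{0j}+\frac{c\|w\|}{\sqrt m}.$$

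Averaging over $j$ gives $\langle q,x_0-\bar x\rangle\le o(1)$. Together with (3.6) and (3.7), this proves the lemma. □

*Proof of Theorem 3.7(i) for $\mathcal M$ and $\mathcal V$* Put $c=\lambda\pi$ for $\mathcal M$ and $c=2\lambda\pi$ for $\mathcal V$. Suppose that the claim fails. By (3.3), there is a sequence of chains with $m\to\infty$, $m\delta\le c$ and $\rho<\frac{1-\lambda}4Q$. In particular, $Q>0$.

Replacing $A$, $B$, $x_i$ by $tA(\cdot/t)$, $tB(\cdot/t)$, $tx_i$ with $t>0$ preserves the classes and the chains. We may therefore assume that $Q=1$. By (3.5),

$$|\Pi|\le\delta\sqrt m\sum_i\|e_i\|\le c.$$

Since $\rho<\frac12$, (3.2) gives $\|w\|^2\le2c$.

For $\mathcal M$, Lemma 3.8 now gives $\rho\ge\frac12-\Pi\ge\frac{1-\lambda}2-o(1)$, a contradiction.

For $\mathcal V$, we show that $\Pi\le o(1)$. Since $Q=1$ and $\sum_{r\le\sqrt m}1/r\ge\frac12\ln m$, there is an index $r$ with

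$$1\le r\le\sqrt m,\qquad r\|e_r\|^2\le2/\ln m.$$

Let $\tilde Q,\tilde\Pi,\tilde w$ denote the quantities $Q,\Pi,w$ of the shorter chain $x_r,\dots,x_m$. By (3.2) and (3.5),

$$\|\tilde w\|\le(1+\sqrt{2c})\sqrt r,\qquad \Pi-\tilde\Pi=\sum_{j\le r}\langle a_{j-1}-a_m,e_j\rangle\le c\sqrt{r/m}=o(1).$$

Lemma 3.8 applies to the shorter chain and gives

$$\tilde\Pi\le\lambda\tilde Q+o(1).\tag{3.8}$$

On the other hand, $b_j\in\alpha\partial g(x_j)$, so

$$\langle b_r,\tilde w\rangle\ge\alpha g(x_r)-\alpha g(x_m)\ge\sum_{j>r}\langle b_j,e_j\rangle=\tilde Q-\tilde\Pi-\langle a_m,\tilde w\rangle.$$

Since $b_r+a_m=e_r+a_m-a_{r-1}$, the choice of $r$ yields

$$\tilde Q-\tilde\Pi\le\Bigl(\|e_r\|+\frac c{\sqrt m}\Bigr)(1+\sqrt{2c})\sqrt r=o(1).$$

Inserting this in (3.8) gives $(1-\lambda)\tilde\Pi\le o(1)$. Hence $\Pi\le o(1)$ and $\rho\ge\frac12-o(1)$, again a contradiction. □

When $A$ is a gradient, the first step plays a special role. We separate it by writing

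$$w'=x_1-x_m,\qquad Q'=\sum_{i=2}^m\|e_i\|^2,\qquad\ell'=\sum_{i=2}^m\|e_i\|.$$

**Lemma 3.9** *If $A=\nabla f$, then every $(m,\delta)$-chain satisfies*

$$\rho\ge(1-2\delta)\bigl(\|e_1\|^2+\tfrac12Q'\bigr)+\tfrac12\|w'\|^2+\langle s_m,w'\rangle-\delta\ell'\|e_1\|.\tag{3.9}$$

*Proof* By convexity, $\sum_j\langle a_j,e_j\rangle\le\alpha f(x_0)-\alpha f(x_m)\le\langle a_0,w\rangle$. Hence

$$\Pi=\sum_j\langle p_j,e_j\rangle+\sum_j\langle a_j,e_j\rangle-\langle a_m,w\rangle\le\delta Q+\langle q,w\rangle.\tag{3.10}$$

Since $b_1-b_m=e_1-q-s_m$, the monotonicity of $B$ gives $\langle e_1-q,w'\rangle\ge\langle s_m,w'\rangle$. Using $w=e_1+w'$, we get

$$\tfrac12\|w\|^2-\langle q,w\rangle\ge\tfrac12\|e_1\|^2+\tfrac12\|w'\|^2+\langle s_m,w'\rangle-\langle q,e_1\rangle.$$

Combine this with (3.2), (3.10) and $\|q\|\le\delta(\|e_1\|+\ell')$. □

*Proof of Theorem 3.7(i) for $\mathcal G$* Let $\delta\le\lambda\sqrt{2/m}$. Nonexpansiveness of the resolvent gives $\|e_{i+1}\|\le\|s_i\|$, and monotonicity of $A$ gives

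$$\|s_i\|^2\le(1+\delta^2)\|e_i\|^2.\tag{3.11}$$

Thus $\|s_m\|^2\le(1+2/m)^m\|e_i\|^2\le8\|e_i\|^2$ for every $i$. Consequently,

$$\tfrac12\|w'\|^2+\langle s_m,w'\rangle\ge-\tfrac12\|s_m\|^2\ge-4Q/m.$$

Since $\ell'\le\sqrt{mQ'}$, we also have

$$\delta\ell'\|e_1\|\le\lambda\sqrt{2Q'}\,\|e_1\|\le\lambda\bigl(\|e_1\|^2+\tfrac12Q'\bigr).$$

For large $m$, (3.9) therefore gives

$$\rho\ge\Bigl(\frac{1-\lambda}2-\delta-\frac4m\Bigr)Q\ge\frac{1-\lambda}4Q.$$

The claim follows from (3.3). □

*Proof of Theorem 3.7(i) for $\mathcal O$* Let $\delta\le\lambda\sqrt{8/\ln m}$, with $m$ so large that this bound is below $\frac12$. We use a weighted energy of the kind familiar from the proximal point method [10]. Put

$$F=\alpha(f+g),\qquad E=\sum_{i=2}^m(i-1)\|e_i\|^2\ge Q'.$$

Since $s_i\in\partial F(x_i)$, we have

$$F(x_{i-1})-F(x_i)\ge\langle s_i,e_i\rangle\ge(1-\delta)\|e_i\|^2\qquad(i\ge2).\tag{3.12}$$

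As $x_*$ minimizes $F$, it follows that

$$\sum_{i=1}^m\langle s_i,x_i-x_*\rangle\ge\sum_{i=1}^m\bigl(F(x_i)-F(x_m)\bigr)\ge(1-\delta)E.\tag{3.13}$$

Next, convexity gives

$$\begin{aligned}\alpha g(x_i)-\alpha g(x_m)&\le\langle b_i,x_i-x_m\rangle,\\ \alpha f(x_i)-\alpha f(x_{i-1})&\le-\langle a_i,e_i\rangle,\\ \alpha f(x_{i-1})-\alpha f(x_m)&\le\langle a_{i-1},x_{i-1}-x_m\rangle.\end{aligned}$$

Adding these inequalities, we get

$$\begin{aligned}F(x_i)-F(x_m)&\le\langle e_i,x_i-x_m\rangle+\langle p_i,e_i\rangle\\&\le\tfrac12\|x_{i-1}-x_m\|^2-\tfrac12\|x_i-x_m\|^2-(\tfrac12-\delta)\|e_i\|^2.\end{aligned}$$

Sum over $2\le i\le m$. By (3.12), the sum of the left sides is at least $(1-\delta)(E-Q')$. Hence

$$\tfrac12\|w'\|^2\ge(1-\delta)E-\tfrac12Q'.\tag{3.14}$$

Put $\varepsilon=m^{-1/2}$. By (3.11), $\|s_m\|^2\le2E/(m-1)\le4\varepsilon^2E$. Young's inequality and (3.14) give

$$\tfrac12\|w'\|^2+\langle s_m,w'\rangle\ge\frac{1-\varepsilon}2\|w'\|^2-2\varepsilon E\ge(1-\delta-3\varepsilon)E-\tfrac12Q'.$$

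Combining this with (3.3), (3.9), (3.13) and $Q'\le E$, we obtain

$$\langle d,x_0-x_*\rangle\ge(1-2\delta)\|e_1\|^2+(2-3\delta-3\varepsilon)E-\delta\ell'\|e_1\|.$$

By the Cauchy–Schwarz inequality, $\ell'^2\le E\sum_{i=1}^{m-1}1/i\le(1+\ln m)E$. Therefore

$$\delta\ell'\|e_1\|\le\lambda\sqrt{1+1/\ln m}\,\bigl(\|e_1\|^2+2E\bigr).$$

Thus $\langle d,x_0-x_*\rangle\ge(1-\lambda-o(1))(\|e_1\|^2+2E)$, where the $o(1)$ term is independent of the chain. Since $\|e_1\|^2+2E\ge Q$, the claim follows. □

*Remark 3.10* The two rows of Table 1 have different origins. Suppose that the endpoints also pass the test, so that $\|q\|\le\delta\|w\|$. This holds, for example, when $A$ is $L$-Lipschitz and $\alpha L\le\delta$. If $A=\nabla f$ and $\delta<\frac12$, then (3.10) gives $\rho\ge(\frac12-\delta)Q$ for every $m$. The second row therefore measures the cost of testing only neighbouring points. The first row is unchanged under the assumption $\alpha L\le\delta$, because Examples 4.1 and 4.2 satisfy it.

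## 4 Sharpness examples

In this section we prove parts (ii) and (iii) of Theorem 3.7. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

**Example 4.1** (class $\mathcal M$) Let $m\ge2$, $Ax=Bx=-\mathrm ix$, $\varphi=2\pi/(2m+1)$ and $\alpha=\tan\varphi$. Then $S_*=\{0\}$, and $T_\alpha$ is multiplication by $(1+\mathrm i\alpha)/(1-\mathrm i\alpha)=\exp(2\mathrm i\varphi)$. Since $d=(1+\mathrm i\alpha)(x_0-x_m)$ and $1+\mathrm i\alpha=\exp(\mathrm i\varphi)/\cos\varphi$, we have

$$\langle d,x_0\rangle=\Bigl(1-\frac1{\cos\varphi}\Bigr)|x_0|^2<0\qquad(x_0\ne0).$$

Test (3.1) holds whenever $\delta\ge\tan\varphi$, and $\tan\varphi\sim\pi/m$.

**Example 4.2** (class $\mathcal V$) Let $m\ge4$, $Ax=-\mathrm ix$, $B=0$, $\varphi=2\pi/(m+1)$ and $\alpha=\tan\varphi$. Then $S_*=\{0\}$, and $T_\alpha$ is multiplication by $1+\mathrm i\alpha$. Hence

$$\langle d,x_0\rangle=\Bigl(1-\frac1{\cos^{m+1}\varphi}\Bigr)|x_0|^2<0\qquad(x_0\ne0).$$

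Test (3.1) holds whenever $\delta\ge\tan\varphi$, and $\tan\varphi\sim2\pi/m$.

These examples prove (ii) for $\mathcal M$ and $\mathcal V$. For (iii), multiply $A$ and $B$ by $\alpha/\sigma$. The first trial $\sigma$ is then accepted at every point, and $\langle d_k,x^k\rangle\le0$ for all $k$. So $|x^k-t_kd_k|\ge|x^k|$ for every $t_k\ge0$.

The examples for the gradient classes come from one construction. It takes a long proximal path and lets the gradient drift along it, in a new orthogonal direction.

**Lemma 4.3** *Let $B_0$ be maximal monotone on $\mathbb R^n$ with $0\in B_0(0)$. Let $y_i=J_{B_0}y_{i-1}$ for $1\le i\le m$, and put $\ell=\sum_{i=1}^m\|y_{i-1}-y_i\|$. Suppose that $y_0,\dots,y_m$ are distinct and that $\delta>0$ satisfies*

$$\delta^2\ell^2>4\langle y_0-y_m,y_0\rangle.\tag{4.1}$$

*Then there are $W>0$ and a strongly convex function $f$ on $\mathbb R\times\mathbb R^n$ with Lipschitz gradient such that the problem*

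$$A=\nabla f,\qquad B(u,y)=W\partial|\cdot|(u)\times B_0y$$

*has the unique solution $0$ and an $(m,\delta)$-chain with $\langle d,x_0\rangle<0$.*

*Proof* For $0<\mu<\min\{1,\delta\}$, define

$$z_0=y_0,\qquad z_i=J_{B_0}\bigl((1-\mu)z_{i-1}\bigr),\qquad c_i=\sqrt{\delta^2-\mu^2}\sum_{j=1}^i\|z_{j-1}-z_j\|,$$

and put $W=c_m$. By continuity and (4.1), we can fix $\mu$ so small that the $z_i$ are distinct and

$$W^2>4(1-\mu)\langle z_0-z_m,z_0\rangle.\tag{4.2}$$

Put $u_0=W/2$ and $u_i=0$ for $i\ge1$, and define

$$x_i=(u_i,z_i),\qquad a_i=(-c_i,\mu z_i),\qquad f_i=\tfrac\mu2\|z_i\|^2.$$

Note that $z_0\ne0$, because $z_1\ne z_0$. If no $z_i$ vanishes, add one more triple of this form, with $z_{m+1}=0$ and $c_{m+1}=0$. In either case the origin is one of the points $x_i$.

Since $c_iu_i=0$ for all $i$, we have for $i\ne j$

$$f_j-f_i-\langle a_i,x_j-x_i\rangle=\tfrac\mu2\|z_j-z_i\|^2+c_iu_j>0.$$

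Lemma 2.4 gives $f$ with $\nabla f(x_i)=a_i$. Then $-\nabla f(0)\in[0,W]\times\{0\}\subset B(0)$. So $0$ is a solution, and it is unique by strong convexity.

Take $\alpha=1$. For $1\le i\le m$,

$$x_{i-1}-a_{i-1}=\bigl(u_{i-1}+c_{i-1},(1-\mu)z_{i-1}\bigr).$$

The first coordinate lies in $[0,W]$, so $J_B$ maps this point to $x_i$. Moreover, $\|p_i\|=\delta\|z_{i-1}-z_i\|\le\delta\|e_i\|$. Thus $x_0,\dots,x_m$ is an $(m,\delta)$-chain. Its direction is $d=(-W/2,(1-\mu)(z_0-z_m))$, and (4.2) gives

$$\langle d,x_0\rangle=-\tfrac14W^2+(1-\mu)\langle z_0-z_m,z_0\rangle<0.\qquad\square$$

**Example 4.4** (class $\mathcal G$) Let $m\ge5$, $\varphi=2\pi/m$, $B_0y=-\mathrm i(\tan\varphi)y$ and $y_0=1$. The points $y_j=\cos^j\varphi\,\exp(\mathrm ij\varphi)$ are distinct, and

$$\ell=\sin\varphi\sum_{j=0}^{m-1}\cos^j\varphi\to2\pi,\qquad\langle y_0-y_m,y_0\rangle=1-\cos^m\varphi\sim\frac{2\pi^2}m.$$

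So (4.1) reads $\delta^2>(2+o(1))/m$. Lemma 4.3 proves (ii) for $\mathcal G$, with an example in $\mathbb R^3$.

**Example 4.5** (class $\mathcal O$) Put $r_j=1/(2j-1)$ for $1\le j\le m$, and put $r_{m+1}=0$. On $\mathbb R^m$, let

$$\omega_j=\sqrt{r_j^2-r_{j+1}^2},\qquad g_0(y)=\sum_{j=1}^m\omega_j|y^{(j)}|,\qquad B_0=\partial g_0,\qquad y_0=(j\omega_j)_{j=1}^m.$$

The resolvent of $B_0$ is soft thresholding, so $y_i^{(j)}=\max\{j-i,0\}\,\omega_j$. These points are distinct, $y_m=0$, and $\|y_{i-1}-y_i\|^2=\sum_{j\ge i}\omega_j^2=r_i^2$. Therefore

$$\langle y_0-y_m,y_0\rangle=\sum_{j=1}^mj^2\omega_j^2=\sum_{i=1}^m(2i-1)r_i^2=\sum_{i=1}^m\frac1{2i-1}=\ell.$$

Condition (4.1) reads $\delta^2>4/\ell$, and $4/\ell\sim8/\ln m$. The operator $B$ in Lemma 4.3 is the subdifferential of $W|u|+g_0(y)$. This proves (ii) for $\mathcal O$, with a smooth strongly convex $f$ and a weighted $\ell_1$ norm $g$.

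The proof of Theorem 3.7 is complete.

## 5 Conclusion

The endpoint correction of [18] extends to any number of forward–backward steps and to general monotone inclusions. Under the stepwise test (3.1), its tolerance threshold is asymptotic to $\pi/m$, $2\pi/m$, $\sqrt{2/m}$ or $\sqrt{8/\ln m}$, according to which of the two operators come from convex functions.

These are stability limits, and we do not claim that a larger $m$ is faster. In the two gradient classes our examples show the loss of Fejér monotonicity but not divergence. Whether the algorithm can diverge in those classes is left open, as are the exact thresholds for fixed $m\ge2$.
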